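# ON THE NUMBER OF STATIONS NEEDED TO INTERPOLATE A RANDOM FIELD EXACTLY FROM CLUSTERED MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network monitoring a smooth random field can be improved by taking several measurements close together at the stations it already has. We ask how many stations must be built if such measurements are exact and free. The mean and covariance are known; we let $k$ measurements merge at each station, and then let $k$ tend to infinity.

For an isotropic field in dimension $m\ge2$, continuous in quadratic mean, we prove that the answer is one or infinity. Either a single station reduces the prediction variance to zero everywhere, or every finite network leaves a positive variance at every point which is not a station. No regularity of the spectral measure is assumed. On the line this law fails: every positive integer is the least number of stations for some stationary process. Finally we construct an isotropic planar field which no finite network determines, although the variance left by three stations tends to zero along a sequence of shrinking triangles.

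Key words: Best linear prediction, isotropic random field, network design, clustered measurements, moment problem.

## 1. Introduction and summary:

In a survey of a pollutant or of an ore body, opening a station may cost much more than taking another reading at a station already open. Cabannes (1980) showed that, for a field differentiable in quadratic mean, such a reading generally lowers the prediction variance by an amount which does not vanish as it approaches the old one. He proposed taking three non-collinear readings at each station in preference to building a new station. We ask how far this policy can go. If readings close to the stations cost nothing, how many stations are needed to interpolate the field without error?

In Section 2 we define the variance $s_\infty(y;X)$ left at $y$ by a network $X$ when arbitrarily many exact readings merge at each station. We say that $X$ *determines* the field if $s_\infty(y;X)=0$ for all $y$. Let $N$ be the least size of such a network, with $N=\infty$ if there is none.

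In Section 3 we prove that, for every isotropic field in dimension $m\ge2$ which is continuous in quadratic mean,

$$N=1\qquad\text{or}\qquad N=\infty. \tag{1.1}$$

In the second case $s_\infty(y;X)>0$ for every finite $X$ and every $y\notin X$. Thus if one station is not enough, no finite number of stations can recover even one further value of the field. The result also holds with an unknown polynomial mean.

In Section 4 we show that (1.1) is delicate. On the line, $N$ can be any integer $n\geq1$. In the plane there is a field with $N=\infty$ for which the infimum of the average variance, over networks of three stations, is zero.

For one station the problem is the density of polynomials in $L^2$ of the spectral measure. For rotation invariant measures this was solved by Berg and Thill (1991), and our criterion for $N=1$ is a form of theirs. Sufficient conditions without isotropy are given by de Jeu (2003). Levinson and McKean (1964) studied the related germ of a process at one point. Merging stations have been observed numerically in optimal designs by Crary and Stormann (2015).

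For several stations, the usual way to prove that a variance is positive is to find a bump function, vanishing near the stations, in the reproducing kernel space. Vazquez and Bect (2010) do this when the reciprocal of the spectral density grows at most polynomially. Such functions need not exist: in Section 3 we give a field with $N=\infty$ which is determined by its values on any disc. The new points here are the passage from one station to finitely many for all isotropic covariances, and the two constructions of Section 4. We have found neither in earlier work.

## 2. The model; the limiting variance; and a separation lemma:

Let $\{Z(x),x\in\mathbb R^m\}$ be a real stationary field, continuous in quadratic mean, with mean $0$, variance $1$ and covariance $K(h)=\int e^{i\xi\cdot h}dF(\xi)$. We assume that it is isotropic, which for $m=1$ is no restriction. Then $F$ is the law of $r\omega$, where $\omega$ is uniform on the unit sphere and $r$ is independent of $\omega$, with an even law $G$ on $\mathbb R$.

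Put $e_x(\xi)=e^{i\xi\cdot x}$, and let $\|\cdot\|_F$ be the norm of $L^2(F)$. The variance $s(y;X')$ of the error of best linear prediction of $Z(y)$, from readings on a finite set $X'$, is the squared distance from $e_y$ to the span of $\{e_x:x\in X'\}$. For a network $X=\{x_1,\dots,x_n\}$ of distinct stations define

$$s_\infty(y;X)=\lim_{k\to\infty}\ \lim_{\delta\downarrow0}\ \inf_{X'}s(y;X'). \tag{2.1}$$

The infimum is over sets $X'$ formed by choosing at most $k$ points within distance $\delta$ of each station. Both limits are monotone.

An *exponential polynomial on $X$* is a function $E=\sum_je_{x_j}P_j$, where the $P_j$ are complex polynomials. It is *nontrivial* if some $P_j\neq0$, and its degree is the largest of their degrees. Let $J(X)$ be the closure in $L^2(F)$ of the exponential polynomials on $X$ whose degree $d$ satisfies $\int r^{2d}dG<\infty$. This space represents all the quadratic mean derivatives of $Z$ at the stations.

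If $m\ge2$ and $E$ is nontrivial of degree $d$, then

$$r^{-2d}\int|E(r\omega)|^2d\omega\quad\text{has a positive finite limit as }|r|\to\infty. \tag{2.2}$$

Indeed the cross terms tend to zero by the Riemann–Lebesgue lemma. So, for $m\geq 2$, $E\in L^2(F)$ only if $\int r^{2d}dG<\infty$. Also, $E$ cannot vanish $F$-a.e. if $G$ has unbounded support.

The first lemma is routine, and we prove it for completeness.

**Lemma 2.1:** We have $s_\infty(y;X)\le\operatorname{dist}^2(e_y,J(X))$. Equality holds in each of the following cases:

1) $m\ge2$ and $G$ has unbounded support;

2) $m=1$, $G$ has all its moments, and no nontrivial exponential polynomial on $X$ vanishes $G$-a.e.

**Proof:** The difference quotients $\prod_l\big((e^{ih\xi_l}-1)/(ih)\big)^{\alpha_l}$ tend to $\xi^\alpha$ as $h\to0$, and are dominated by $|\xi|^{|\alpha|}$. This gives the inequality.

For the converse fix $k$. Take $\delta_\nu\to0$ and predictors $E_\nu=\sum_je_{x_j}Q_{j\nu}$ whose squared errors tend to the inner limit in (2.1). Each $Q_{j\nu}$ is a combination of $k$ functions $e_{h_l}$ with $|h_l|\le\delta_\nu$. Let $P_{j\nu}$ be its Taylor polynomial of degree $k-1$ at $0$. Let $A_\nu$ be the largest modulus of a coefficient of these polynomials.

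For a unit vector $\omega$, the function $t\mapsto Q_{j\nu}(t\omega)$ is annihilated by $\prod_l(d/dt-i\omega\cdot h_l)$. The coefficients of this operator differ from those of $(d/dt)^k$ by $O(\delta_\nu)$. By Gronwall's inequality, $Q_{j\nu}-P_{j\nu}=O(\delta_\nu A_\nu)$ locally uniformly.

If $A_\nu$ were unbounded, a subsequence of $E_\nu/A_\nu$ would converge pointwise to a nontrivial exponential polynomial, and in $L^2(F)$ to zero. This is excluded in both cases. Hence a subsequence of $E_\nu$ converges pointwise to an exponential polynomial $E$. By Fatou's lemma, $\|e_y-E\|_F^2$ is at most the inner limit in (2.1). In particular $E\in L^2(F)$, and so $E\in J(X)$. Q.E.D.

The next lemma says that, on a large circle of frequencies, the contributions of different stations can be told apart with an exponentially small error. Its proof combines two standard devices, a sinc filter with a Gaussian window and a shift of contour.

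Put $\omega_\theta=(\cos\theta,\sin\theta)$. Let $\|\cdot\|$ be the norm of $L^2(d\theta/2\pi)$, and $\|\cdot\|_\Gamma$ the same norm with the integral restricted to an arc $\Gamma$. For a trigonometric polynomial $p=\sum\hat p(\ell)e^{i\ell\theta}$ put

$$|p|_*=\sum_\ell|\hat p(\ell)|e^{|\ell|}.$$

This bounds $|p(\theta)|$ for $|\operatorname{Im}\theta|\le1$.

**Lemma 2.2:** (Separation lemma) Let $x_0,\dots,x_n$ be distinct points of $\mathbb R^2$. There are an arc $\Gamma$ and constants $c,C_0>0$ such that, for all real $r$ with $|r|\ge1$, all trigonometric polynomials $p_0,\dots,p_n$, and each $j$,

$$\|p_j\|_\Gamma\le\Big\|\sum_le^{ir\omega_\theta\cdot x_l}p_l\Big\|+C_0e^{-c|r|}\max_l|p_l|_*. \tag{2.3}$$

**Proof:** Consider the phases $\phi(\theta)=\omega_\theta\cdot(x_l-x_j)$, $l\ne j$. Each $\phi'$ has two zeros, so there are an arc $\Gamma$ and $a>0$ such that $|\phi'|\ge a$ on $\Gamma$ for all of them. Let $\rho$ bound all the $|\phi''|$ on the real line. Changing the signs of the points does not affect these choices, so we may take $r\ge1$. Put $b=a/4$ and

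$$g(t)=e^{-rt^2/2}\,\frac{\sin brt}{\pi t},\qquad(\Phi u)(\theta)=\int_{\mathbb R}g(t)u(\theta+t)\,dt.$$

The operator $\Phi$ multiplies $e^{i\ell\theta}$ by the probability that a normal variable with mean $\ell$ and variance $r$ lies in $[-br,br]$. It is therefore a contraction for $\|\cdot\|$. Treating $|\ell|\le br/2$ and $|\ell|>br/2$ separately, we get

$$\sup|\Phi p-p|\le\big(2e^{-b^2r/8}+e^{-br/2}\big)|p|_*. \tag{2.4}$$

Now let $\theta\in\Gamma$. In the integral for $\Phi(e^{ir\phi}p)(\theta)$ replace $t$ by $t+i\tau$, where $\tau$ has the sign of $\phi'(\theta)$ and $\sigma=|\tau|\le1$. The Gaussian factor justifies the shift. Since $\phi$ is a sinusoid,

$$\operatorname{Im}\phi(\theta+t+i\tau)=\phi'(\theta+t)\sinh\tau\ge a\sigma-2\rho\sigma|t|.$$

Also $|g(t+i\tau)|\le(\pi\sigma)^{-1}\exp(-rt^2/2+r\sigma^2/2+br\sigma)$. Using $2\rho\sigma|t|\le t^2/4+4\rho^2\sigma^2$, we bound the integrand by

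$$(\pi\sigma)^{-1}|p|_*\,e^{-rt^2/4}\exp\Big(-r\big[(a-b)\sigma-(4\rho^2+\tfrac12)\sigma^2\big]\Big).$$

Fix $\sigma$ so small that the bracket is positive. Then, for constants $C,c'>0$,

$$\sup_\Gamma|\Phi(e^{ir\phi}p)|\le Ce^{-c'r}|p|_*. \tag{2.5}$$

Multiply the sum in (2.3) by $e^{-ir\omega_\theta\cdot x_j}$ and apply $\Phi$. The lemma follows from (2.4) for the term $l=j$ and from (2.5) for the others. Q.E.D.

## 3. Application to the number of stations needed for an isotropic field:

A measure $\mu$ on $\mathbb R$ with all its moments is *determinate* if no other positive measure has the same moments. We use three published facts. The first two are due to M. Riesz; see Akhiezer (1965, Chapter 2), and for the second also Berg and Szwarc (2014). The third is from Nazarov (1993).

(R1) If $\mu$ is determinate, polynomials are dense in $L^2(\mu)$.

(R2) If $\mu$ is indeterminate, then for every $\eta>0$ there is $C$ such that $|Q(z)|\le Ce^{\eta|z|}\|Q\|_{L^2(\mu)}$ for all polynomials $Q$ and all $z\in\mathbb C$.

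(T) If a trigonometric polynomial $p$ has $q$ terms and $S$ is a subset of the circle of measure $|S|>0$, then $\sum|\hat p(\ell)|\le(C/|S|)^{q-1}\sup_S|p|$, with $C$ an absolute constant.

Consider the condition

**(D)** $G$ has all its moments, and $r^{2\ell}dG(r)$ is determinate for every integer $\ell\ge0$.

**Theorem 3.1:** Let $Z$ be isotropic and continuous in quadratic mean on $\mathbb R^m$, with $m\ge2$.

a) If (D) holds, then $s_\infty(y;X)=0$ for every nonempty network $X$ and every $y$.

b) If (D) fails, then $s_\infty(y;X)>0$ for every finite network $X$ and every $y\notin X$.

**Proof:** Part a) is the argument of Berg and Thill. Consider the functions $\varphi(|\xi|)Y(\xi)$, with $Y$ a homogeneous harmonic polynomial of some degree $\ell$ and $\varphi$ an even element of $L^2(r^{2\ell}G)$. They span a dense subspace of $L^2(F)$. By (R1), $\varphi$ is a limit of even polynomials. So polynomials are dense in $L^2(F)$, and $J(X)=L^2(F)$. Lemma 2.1 gives a).

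We turn to b). Since (D) fails, $G$ has unbounded support, and by Lemma 2.1 we must show that $e_y\notin J(X)$. If some moment of $G$ is infinite, $J(X)$ is a finite-dimensional space of exponential polynomials. Then (2.2), applied to $X\cup\{y\}$, gives the conclusion. So assume that all moments are finite and that $r^{2L}G$ is indeterminate for some $L\ge0$.

*Reduction to the plane.* Let $V$ be a uniformly distributed plane through the origin, and $F_V$ the isotropic measure on $V$ with radial law $G$. Then $F$ is the average of the $F_V$. An exponential polynomial on $X$ restricts to one on the projection of $X$ to $V$. Hence $\operatorname{dist}^2(e_y,J(X))$ is at least the average of the corresponding squared distances in the planes $V$. These are measurable in $V$, being infima of countably many continuous functions. For almost every $V$ the points of $X\cup\{y\}$ have distinct projections. It therefore suffices to treat $m=2$.

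*Notation.* Put $x_0=y$, and take $\Gamma,c,C_0$ from Lemma 2.2. Apply (T) on the half of $\Gamma$ where $|p|$ is smallest. This gives $B\ge1$ such that

$$|p|_*\le B^{d+1}\|p\|_\Gamma\qquad\text{whenever }\deg p\le d. \tag{3.1}$$

Write $p=p^\flat+p^\sharp$, where $p^\flat$ collects the terms with $|\ell|<L$. We split off $p^\flat$ because $G$ itself may be determinate, so that (R2) need not control these terms.

For $E=\sum_{j=0}^ne_{x_j}P_j$, let $E(r)$ and $P_j(r)$ denote the functions $E(r\omega_\theta)$ and $P_j(r\omega_\theta)$ of $\theta$. Then $\|E\|_F^2=\int\|E(r)\|^2dG$. Also $P_j(r)=\sum_dr^dP_{jd}$, where $P_{jd}$ is a trigonometric polynomial of degree at most $d$. Put $\varepsilon=c/2$ and

$$M=M(E)=\max_{j,d}\ d!\,\varepsilon^{-d}\,|P_{jd}^\sharp|_*.$$

This is a finite seminorm, and $|P_j(r)^\sharp|_*\le Me^{\varepsilon|r|}$. None of the constants below depends on $E$.

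*Step 1. There are $R_0$ and $C_1$ such that*

$$\|P_j(r)\|_\Gamma\le C_1\big(\|E(r)\|+Me^{-\varepsilon|r|}\big)\qquad\text{for }|r|\ge R_0\text{ and all }j. \tag{3.2}$$

Let $v=\max_j\|P_j(r)\|_\Gamma$. By (3.1),

$$|P_j(r)^\flat|_*\le B^L\|P_j(r)^\flat\|_\Gamma\le B^L(v+Me^{\varepsilon|r|}).$$

Lemma 2.2 then gives

$$v\le\|E(r)\|+C_0e^{-c|r|}\big(B^Lv+(B^L+1)Me^{\varepsilon|r|}\big).$$

Choosing $R_0\ge1$ with $C_0B^Le^{-cR_0}\le\frac12$, we obtain (3.2).

*Step 2. Let $\Pi$ be the orthogonal projection of $L^2(\Gamma)$ onto the orthogonal complement of the trigonometric polynomials of degree less than $L$. There is $C_2$ such that*

$$M\le C_2\max_j\Big(\int\|\Pi P_j(r)\|_\Gamma^2\,dG(r)\Big)^{1/2}. \tag{3.3}$$

Let $q(r)=\sum_{d\ge L}q_dr^d$ be a polynomial. By (R2), applied to $q(r)/r^L$ and the measure $r^{2L}G$, for each $\eta>0$ we have $|q(z)|\le C_\eta e^{\eta|z|/e}\|q\|_{L^2(G)}$. Cauchy's inequality on $|z|=ed/\eta$ gives

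$$|q_d|\le C_\eta\frac{\eta^d}{d!}\|q\|_{L^2(G)}. \tag{3.4}$$

Squaring and summing over an orthonormal basis extends (3.4) to coefficients in a Hilbert space.

Since $\Pi P_{jd}=0$ for $d<L$, we may apply (3.4) to $q(r)=\Pi P_j(r)$. For $d\ge L$, the function $\Pi P_{jd}$ is the restriction of a trigonometric polynomial of degree at most $d$ with the same $\sharp$ part as $P_{jd}$. So (3.1) gives $|P_{jd}^\sharp|_*\le B^{d+1}\|\Pi P_{jd}\|_\Gamma$. For $d<L$ we have $P_{jd}^\sharp=0$. Taking $\eta=\varepsilon/B$ proves (3.3).

*Step 3. There is an integer $D$ such that, if no $P_j$ has a term of degree less than $D$, then*

$$M(E)\le2C_1C_2\|E\|_F. \tag{3.5}$$

Choose $R\ge R_0$, and then $D$, so that

$$C_1C_2e^{-\varepsilon R}\le\tfrac14,\qquad C_2\sum_{d\ge D}\frac{(\varepsilon R)^d}{d!}\le\tfrac14.$$

In (3.3) bound the integrand by (3.2) for $|r|\ge R$. For $|r|<R$ use

$$\|\Pi P_j(r)\|_\Gamma\le|P_j(r)^\sharp|_*\le M\sum_{d\ge D}\frac{(\varepsilon R)^d}{d!}.$$

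Since $G$ is a probability measure, we get $M\le C_1C_2\|E\|_F+M/2$. As $M$ is finite, (3.5) follows.

*Step 4. Conclusion.* Let $U$ be the space of exponential polynomials on $X$ whose $P_j$ have no term of degree less than $D$. Let $W$ be the space of those of degree less than $D$. Since $W$ is finite-dimensional, $J(X)=\overline U+W$.

Suppose that $e_y\in J(X)$. Then there are $w\in W$ and $u_\nu\in U$ such that $E_\nu=e_y-w-u_\nu\to0$ in $L^2(F)$. The norms $\|u_\nu\|_F$ are bounded. So, by (3.5), $M(E_\nu)\le M_0$ for some $M_0$ and all $\nu$. The polynomial attached to $x_0=y$ in $E_\nu$ is $1$, and (3.2) gives

$$\|1\|_\Gamma\le C_1\big(\|E_\nu(r)\|+M_0e^{-\varepsilon|r|}\big)\qquad(|r|\ge R_0).$$

Hence $\|E_\nu(r)\|\ge\|1\|_\Gamma/(2C_1)$ for all $\nu$ and all $|r|$ beyond some fixed $R_1$. But $G(|r|\ge R_1)>0$, which contradicts $\|E_\nu\|_F\to0$. Q.E.D.

*Unknown mean.* Suppose, as in Cabannes (1980), that the mean is an unknown linear combination of given functions, and that predictors must be unbiased. This can only increase the variance, so b) still holds.

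Part a) still holds when the given functions are polynomials, say of degree less than $q$. Put the station at $0$ and write $e_y=T+\sum_{|\alpha|=q}\xi^\alpha\varphi_\alpha$, where $T$ is the Taylor polynomial of degree $q-1$ and the $\varphi_\alpha$ are bounded. Since $r^{2q}G$ satisfies (D), we may approximate the $\varphi_\alpha$ by polynomials in $L^2(|\xi|^{2q}F)$. This gives unbiased combinations of derivatives at $0$ with arbitrarily small error. Replacing the derivatives by difference formulas exact up to a sufficiently high degree preserves unbiasedness.

*An example.* In the plane take, with $J_0$ the Bessel function,

$$K(h)=\text{const}\cdot\sum_{k\in\mathbb Z}e^{-k^2/2}J_0(e^k|h|).$$

The moment of order $2j$ of $G$ is $e^{2j^2}$, the same as for the symmetrized lognormal law. This is the familiar discrete example of indeterminacy (Leipnik, 1981). So $N=\infty$.

Yet the values on any disc determine this field. Let $Y$ be in the closed span of $Z$, and suppose that $f(x)=\operatorname{cov}(Z(x),Y)$ vanishes on a disc. Write $f=\sum f_k$, where $\Delta f_k=-e^{2k}f_k$. Then $\sum\cos(e^kt)f_k(x)$ solves the wave equation with initial data $(f,0)$. It therefore vanishes for small $t$ and for $x$ in a smaller disc. By Beurling's gap theorem (Koosis, 1988, Chapter VII), a finite measure on $\{\pm e^k\}$ whose Fourier transform vanishes on an interval is zero. So each $f_k$ vanishes on the smaller disc, hence everywhere by analyticity, and $Y=0$. No argument by bump functions can prove b) for this field.

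## 4. The case of the line; a discontinuity; and consequences for network design:

On the line a sphere of frequencies consists of two points, and there is no analogue of Lemma 2.2. The Gaussian covariance has $N=1$. We now obtain all the other finite values.

**Theorem 4.1:** For every $n\ge2$ there is a stationary process on $\mathbb R$, infinitely differentiable in quadratic mean, which is determined by Lebesgue-almost every network of $n$ stations and by no network of fewer stations.

**Proof:** Put $p=n-1$. The total mass of $G$ is immaterial. Take

$$G=\delta_0+\sum_{d\ge1}w_d\sum_{a=0}^{p-1}\big(\delta_{\lambda_d+a/d}+\delta_{-\lambda_d-a/d}\big),\qquad w_d=\lambda_d^{5-4d},$$

with $\lambda_1\ge2p$ and $\lambda_{d+1}\ge2\lambda_d$. All moments are finite. Each further condition below asks only that $\lambda_d$ be large, given $\lambda_1,\dots,\lambda_{d-1}$. The idea is that the $d$-th group of atoms masks the derivatives of orders $2d-2$ and $2d-1$ at $p$ stations, but not at $p+1$.

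Identify $L^2(G)$ with the square summable sequences $u=(u_0,u_1,\dots)$, where $u_0\in\mathbb C$ and $u_d\in\mathbb C^{2p}$. Put

$$f=u_0+\sum_{d\ge1}f_d,\qquad f_d(x)=w_d^{1/2}\sum_{\pm,a}u_{d,\pm,a}\,e^{\pm i(\lambda_d+a/d)x}.$$

Then $J(X)\ne L^2(G)$ if and only if, for some $u\ne0$, all the derivatives of $f$, including $f$ itself, vanish on $X$. By the choice of $w_j$,

$$\sup|f_j^{(k)}|\le\sqrt{2p}\;4^j\lambda_j^{-1/2}\,|u_j|\qquad\text{for }k\le2j-3. \tag{4.1}$$

*No network of $p$ stations suffices.* For $X=\{x_1,\dots,x_p\}$ and $d\ge1$, let $T_du\in\mathbb C^{2p}$ have the components

$$\frac{f^{(k)}(x_l)}{i^kw_d^{1/2}\lambda_d^k},\qquad k=2d-2,\ 2d-1,\quad l=1,\dots,p.$$

The denominators have modulus at least $\lambda_d^{1/2}$. Write $T_du=\sum_{j\ge0}T_{dj}u_j$, and put

$$V_d=\big(e^{i(\lambda_d+a/d)x_l}\big)_{l,a},\qquad H_d=\begin{pmatrix}V_d&\overline V_d\\V_d&-\overline V_d\end{pmatrix}.$$

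The entries of $T_{dd}$ are those of $H_d$ multiplied by $(1+a/(d\lambda_d))^k$. For $j>d$ the block $T_{dj}$ is controlled by (4.1). For $j<d$ its norm is at most $\lambda_d^{-1/2}$ times a constant depending only on $p,d,\lambda_1,\dots,\lambda_{d-1}$. All these bounds are uniform in $X$. We may therefore require, for every $X$,

$$\|T_{dd}-H_d\|\le2^{-d},\qquad\|T_{dj}\|\le2^{-\max(d,j)}\quad(j\ne d). \tag{4.2}$$

Now fix $X$. Up to a diagonal unitary factor, $V_d$ is the Vandermonde matrix of the numbers $e^{ix_l/d}$. For $d\ge d_0(X)$ these are separated by a constant times $1/d$. So $\|V_d^{-1}\|$ and $\|H_d^{-1}\|$ are $O(d^{p-1})$.

Define $\mathcal Tu$ to have $d$-th block $H_d^{-1}T_du$ for $d\ge d_0$, and $T_du$ for $1\leq d<d_0$. By (4.2), $\mathcal T$ differs from the map $(u_0,u_1,\dots)\mapsto(u_1,u_2,\dots)$ by an operator whose finite-dimensional blocks have summable norms. That operator is compact. So $\mathcal T$ is a Fredholm operator of index $1$, and its kernel is not zero. Hence $J(X)\ne L^2(G)$. Since the $e_y$ span $L^2(G)$, some $e_y$ lies outside $J(X)$.

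It remains to check case 2) of Lemma 2.1. Suppose that an exponential polynomial on $X$ of degree $k$ vanishes at all the atoms. Let $\gamma\neq0$ be the vector of its coefficients of $\xi^k$. Evaluating at $\lambda_d+a/d$ gives $V_d^{\mathsf T}\gamma=O(1/\lambda_d)$. So $|\gamma|=O(d^{p-1}/\lambda_d)\to0$, a contradiction. Thus $s_\infty(y;X)>0$ for some $y$. Smaller networks do no better.

*Almost every network of $n$ stations suffices.* For $\mathbf x\in\mathbb R^n$ let $\kappa_d(\mathbf x)$ be the least singular value of the map

$$(u_0,\dots,u_d)\mapsto\big((u_0+f_1+\dots+f_d)^{(k)}(x_l)\big)_{0\le k<2d,\ 1\le l\le n}.$$

The functions $u_0+f_1+\dots+f_d$ solve a real linear differential equation of order $2pd+1\le2nd$. On a sufficiently short interval, a nonzero solution has at most $2pd$ zeros, counted with multiplicity. So the map is injective when the $x_l$ are distinct points of such an interval. Its Gram determinant is analytic in $\mathbf x$, so $\kappa_d(\mathbf x)>0$ almost everywhere.

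Choose $\kappa_d>0$, depending only on $\lambda_1,\dots,\lambda_d$, such that $\{\mathbf x\in[-d,d]^n:\kappa_d(\mathbf x)<\kappa_d\}$ has measure at most $2^{-d}$. By (4.1) we may require, for all $j>d$, that the vector $(f_j^{(k)}(x_l))_{k<2d,\,l\le n}$ have norm at most $2^{-j}\kappa_d|u_j|$.

By the Borel–Cantelli lemma, almost every $\mathbf x$ satisfies $\kappa_d(\mathbf x)\ge\kappa_d$ for all large $d$. If all the derivatives of $f$ vanish on such a network, then

$$|(u_0,\dots,u_d)|\le2^{-d}\|u\|\qquad\text{for all large }d,$$

and so $u=0$. Hence $J(X)=L^2(G)$, and Lemma 2.1 completes the proof. Q.E.D.

The same construction shows that the positive variance in Theorem 3.1 b) need not be bounded away from zero over networks of a given size.

**Theorem 4.2:** There are an isotropic field on $\mathbb R^2$, infinitely differentiable in quadratic mean, and numbers $h_d\to0$ with the following properties.

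a) $s_\infty(y;X)>0$ for every finite $X$ and every $y\notin X$.

b) For the networks $X_d=\{(0,0),(h_d,0),(0,h_d)\}$, we have $s_\infty(y;X_d)\to0$ for every $y$.

**Proof:** Take as radial law the measure $G$ of Theorem 4.1 with $p=1$. Polynomials are not dense in $L^2(G)$, so $G$ is indeterminate by (R1). Theorem 3.1 gives a).

The measure $F$ is carried by the origin and the circles of radii $\lambda_j$. Put $\lambda_0=0$, and let $F_d$ be the restriction of $F$ to $|\xi|\le\lambda_d$. An orthogonal basis of $L^2(F)$ consists of the indicator of the origin and the functions $\psi_{j\ell}$, $j\geq 1$, equal to $e^{i\ell\theta}$ on the $j$-th circle and to zero elsewhere. Let $\Psi_d$ be the finite set formed by the indicator and the $\psi_{j\ell}$ with $j\le d$ and $|\ell|<d$.

On the support of $F_d$, each element of $\Psi_d$ agrees with a polynomial of degree less than $3d$. For $\psi_{j\ell}$ take a constant multiple of

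$$(\xi_1\pm i\xi_2)^{|\ell|}\prod_{0\le j'\le d,\ j'\ne j}\big(|\xi|^2-\lambda_{j'}^2\big),$$

and for the indicator use the same formula with $j=\ell=0$.

Next we use a classical fact: a nonzero polynomial vanishing to order $2d$ at the three vertices of a triangle has degree $q\ge3d$. To see this, write it as a form of degree $q$ in barycentric coordinates. The exponents $a_0,a_1,a_2$ of each of its monomials satisfy $q-a_l\ge2d$, and summing gives $2q\ge6d$.

Consequently, for $|\alpha|<3d$, some linear combination $\mathcal L$ of derivatives of order less than $2d$ at $(0,0),(1,0),(0,1)$ satisfies $\mathcal Lg=\partial^\alpha g(0)$ for all polynomials $g$ of degree less than $3d$. Apply $\mathcal L$ to $x\mapsto e^{ih\xi\cdot x}$ and divide by $(ih)^{|\alpha|}$. The result is an exponential polynomial on $\{(0,0),(h,0),(0,h)\}$ of degree less than $2d$. It tends to $\xi^\alpha$ locally uniformly as $h\to0$.

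We can therefore choose $0<h_d<1/d$ so that each $\psi\in\Psi_d$ is within $1/d$, in $L^2(F_d)$, of an exponential polynomial $E_\psi$ on $X_d$ of degree less than $2d$. These choices depend only on $\lambda_1,\dots,\lambda_d$. For $j>d$, the $j$-th circle contributes to $\|E_\psi\|_F^2$ at most

$$C_d\,w_j\lambda_j^{4d-2}\le C_d/\lambda_j,$$

with $C_d$ also depending only on $\lambda_1,\dots,\lambda_d$. We add the requirement that $C_d/\lambda_j\le2^{-j}d^{-2}$ for all $d<j$. Then $\operatorname{dist}(\psi,J(X_d))\le2/d$ for $\psi\in\Psi_d$. So the projections onto $J(X_d)$ converge strongly to the identity, and Lemma 2.1 gives b). Q.E.D.

We end with some remarks on the hypotheses and on network design.

1. Isotropy cannot be dropped from Theorem 3.1. A process from Theorem 4.1, regarded as a field depending only on the first coordinate, has $N=n$ in every dimension.

2. Nor can finiteness of the network be dropped. The field of Theorem 4.2 is determined by one reading at each point of $\mathbb Z^2$. Indeed two circles with different centres meet in at most two points. So reduction modulo $2\pi\mathbb Z^2$ is one-to-one on a set of full $F$-measure, and the $e_x$, $x\in\mathbb Z^2$, span $L^2(F)$.

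3. Let $t_\infty(X)=\int_As_\infty(y;X)\,dy$ be the limiting form of Cabannes's criterion, for a bounded region $A$ of positive volume. For an isotropic field with $m\ge2$, whether $t_\infty(X)$ vanishes depends only on $G$. The number of stations and their positions play no part. It vanishes when $G$ has an exponential moment, as for the Gaussian and rational quadratic covariances. It is positive for the Matérn covariances and for the example of Section 3.

4. Cabannes found that the variance is discontinuous when a reading merges with a station, because the pair measures a derivative. Theorem 4.2 shows that a discontinuity can remain even when every derivative is already measured. There $t_\infty(X_d)\to0$ by dominated convergence, while the single station to which the $X_d$ shrink has $t_\infty>0$. We do not know whether two stations can produce the same effect.

These results concern exact readings and the limit (2.1). They give no rate in the number of readings and make no claim about measurement noise.
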